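# A Decidability Dichotomy for Compact Layouts with Dynamic Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact CuTe layout reshapes an array, permutes its axes, and flattens it again. We compose such maps as functions, with variable axis sizes, and ask which equations between the composites hold for all sizes. Suppose the variables range over a set $M$ of positive integers closed under multiplication. We prove that this question is decidable if and only if $M$ consists of powers of a single integer. In that case it stays decidable when axes of arbitrary constant size are allowed. For every other $M$, it is undecidable for a fixed, sufficiently large number of axes, and so is the question of whether a composite is a layout function for all sizes. In particular, no effective calculus is sound and complete for reshapes and transposes with unrestricted dynamic sizes. The proof uses carries between mixed radix digits to encode arbitrary Diophantine equations.

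# 1 Introduction

A layout is a rule for converting the coordinates of a tensor into memory offsets. Programs often apply several layouts in succession, and a compiler would like to cancel or merge them. When the axis sizes are **dynamic**, meaning unknown until run time, such a simplification has to be correct for all sizes at once.

Consider, for example, the transpose layout $(a,b):(b,1)$. Its layout function is the permutation
$$K_{a,b}(i+aj)=j+bi\qquad(0\le i<a,\ 0\le j<b)$$
of $\{0,\dots,ab-1\}$. For all $a,b,c$ we have
$$K_{b,a}\circ K_{a,b}=\mathsf{id},\qquad K_{b,ac}\circ K_{a,bc}=K_{ab,c}.$$
Both equations are proved by following the axes through a diagram.

That method fails when consecutive layouts split the offset in incompatible ways. The composite $K_{2,3}\circ K_{2,3}$ has values $0,4,3,2,1,5$, and it is not the layout function of any layout. It is still a meaningful rearrangement of data, and later steps may undo it.

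Carlisle, Shah, Stern and VanKoughnett [5] developed such diagrams into a categorical calculus, and proved that it computes the operations of CuTe correctly. Their composition algorithm requires a **mutual refinement** of two shapes. They observe that shapes of equal size have one whenever all entries are powers of a fixed integer.

We ask whether this calculus, or any other, can be extended to prove every equation between compact layouts that holds for all sizes. The answer depends exactly on whether the dynamic sizes always admit mutual refinements.

## 1.1 Summary of main results

Fix a finite set $I$ of axes, with one size variable $x_i$ for each. A **chain** on $I$ is a finite sequence of steps of the following kind: view a flat array as a tensor whose axes are those of $I$ in some order, permute the axes, and flatten. Each step is a compact layout. For a choice of sizes $x$, a chain $P$ defines a permutation $P_x$ by composition of functions. No divisibility conditions are imposed.

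A **size set** is a nonempty set $M\subseteq\mathbb Z_{>0}$ closed under multiplication. It is **pure** if its elements are powers of one integer $\beta\ge2$, and **mixed** otherwise. Thus the powers of two are pure, while $\mathbb Z_{>0}$ and $\{2^i3^j\}$ are mixed.

The **equality problem over $M$** takes as input two chains on the same axes, with some axes declared **static** and given positive integer sizes. It asks whether the chains agree for all sizes in $M$ of the remaining, dynamic, axes.

**Theorem 1** (see 5.2). *The equality problem over a size set $M$ is decidable if and only if $M$ is pure.*

A chain contains no constants, no sums of sizes and no side conditions, and each variable occurs exactly once in each shape. Even so, chains can express any recursively enumerable condition on their sizes.

**Theorem 2** (see 4.2.3). *Suppose $E\subseteq\mathbb Z_{>0}^I$ is recursively enumerable. Then there is a chain $P$ on a larger set $I\sqcup J$ with the following properties.*

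1. *If $x\notin E$, then $P_{x,y}=\mathsf{id}$ for every $y\in\mathbb Z_{>0}^J$.*
2. *If $x\in E$ and $M$ is mixed, then for some $y\in M^J$ the map $P_{x,y}$ is not the layout function of any layout.*

Undecidability needs only a bounded number of axes. By a **calculus** we mean any proof system whose derivable equations can be enumerated by an algorithm.

**Theorem 3** (see 4.3.2). *There is an absolute constant $n_0$ such that the following hold for every mixed $M$, and for chains with a fixed number $n\ge n_0$ of axes, all dynamic.*

1. *It is undecidable whether a chain is the identity for all sizes in $M$.*
2. *It is undecidable whether a chain is a layout function for all sizes in $M$.*
3. *No calculus derives exactly the equations between chains that hold for all sizes in $M$.*

On the decidable side, we describe all sizes at which an equation holds. The constants $c_i$ below are arbitrary, so mutual refinements need not exist.

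**Theorem 4** (see 5.1). *Given a chain $P$, an integer $\beta\ge 2$ and positive integers $c_i$, one can compute a formula of Presburger arithmetic defining the set of $e\in\mathbb N^I$ for which $P$ is the identity at the sizes $x_i=c_i\beta^{e_i}$.*

We do not estimate $n_0$, which depends on a Diophantine representation of the halting problem. The negative results concern unbounded sizes, since any fixed bound makes these problems finite.

## 1.2 Organization

Section 2 develops the algebra of chains, including a conjunction operation. Section 3 is the core of the argument: it constructs a chain that reads a digit without changing it, and uses it to test digits exactly. Section 4 builds arithmetic from these tests. Section 5 treats pure size sets.

## 1.3 Related work

- **Layout algebras.** Our starting point is [5], and CuTe itself is specified by Cecka [6]. The closest work is that of An and Zhou [1], who also compose bijective layouts as functions. They decide whether a composite is a layout when the sizes are given numbers. Theorem 3 shows that the corresponding question for all sizes has no decision procedure. Layouts are modeled by integer set relations in [4].

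- **Verification of tensor rewrites.** Systems such as TensorRight [2] verify rewrites for tensors of arbitrary size. By Theorem 3, a sound verifier of this kind is incomplete as soon as its language includes all chains.

- **Mixed radix permutations.** The matrix of $K_{a,b}$ is the commutation matrix of Magnus and Neudecker [10]. D'Angeli and Donno [7] study groups generated by axis permutations at fixed sizes. Simon [13] studies the elementary changes of radix used below and proves that they satisfy the Yang–Baxter equation.

- **Borrowed techniques.** Computing a conjunction by a commutator is the idea behind Barrington's theorem [3]. Recovering multiplication from congruences for powers is a classical device, used for example by Denef [9] and Pheidas [11]. We also use the Davis–Putnam–Robinson–Matiyasevich theorem [8] and the decidability of Presburger arithmetic [12].

## 1.4 Notation

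We write $\mathbb N=\{0,1,\dots\}$ and $[0,n)=\{0,\dots,n-1\}$. Products of maps are composed from right to left, and $[F,G]=F^{-1}G^{-1}FG$.

The flat layout $(s_1,\dots,s_m):(d_1,\dots,d_m)$ has the **layout function**
$$X\longmapsto\sum_k d_k\left(\left\lfloor \frac{X}{s_1\cdots s_{k-1}}\right\rfloor\bmod s_k\right)$$
on $[0,s_1\cdots s_m)$. Nested layouts give no further layout functions. By deleting and merging modes, every layout function can be obtained from a **coalesced** flat layout, that is, one with $s_k>1$ and $d_{k+1}\ne s_kd_k$ throughout [5].

# 2 Chains and their algebra

## 2.1 Basic definitions

**Definition 2.1.1.** Suppose $I$ is a finite set of axes. A *sizing* is an element $x\in\mathbb Z_{>0}^I$. We put
$$N=\prod_{i\in I}x_i,\qquad\Omega_I=\prod_{i\in I}[0,x_i).$$
Elements of $\Omega_I$ are *states*, and their coordinates are *digits*. An ordering $\sigma=(i_1,\dots,i_n)$ of $I$ gives the bijection
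$$\mathsf{colex}_\sigma:\Omega_I\to[0,N),\qquad\omega\mapsto\sum_k\omega_{i_k}x_{i_1}\cdots x_{i_{k-1}}.$$

**Definition 2.1.2.** A *chain* $P$ on $I$ is a finite sequence of pairs $(\sigma,\tau)$ of orderings. At a sizing $x$, it defines the composite $P_x$ of the permutations $\mathsf{colex}_\tau\circ\mathsf{colex}_\sigma^{-1}$ of $[0,N)$.

Each factor is the layout function of a compact layout. Its shape lists the sizes in the order $\sigma$, and the stride of an axis is the product of the sizes preceding it in $\tau$. These are the layouts encoded by isomorphisms in the category $\mathsf{Tuple}$ of [5].

It is often easier to work with states than with offsets.

**Definition 2.1.3.** The *reshape from $\sigma$ to $\tau$* is the permutation $\mathsf{colex}_\tau^{-1}\circ\mathsf{colex}_\sigma$ of $\Omega_I$. A *gate* on $I$ is a formal product of reshapes. It defines a permutation of $\Omega_I$ at every sizing.

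**Lemma 2.1.4.**

1. *Chains and gates are closed under products and inverses.*
2. *For any ordering $o$, conjugation by $\mathsf{colex}_o$ converts gates into chains and chains into gates.*
3. *A gate on a subset of $I$, extended by the identity on the other digits, is a gate on $I$.*
4. *Every gate fixes the zero state and commutes with the mirror map $\omega\mapsto\bar\omega$, where $\bar\omega_i=x_i-1-\omega_i$.*

*Proof.* A generator is inverted by exchanging $\sigma$ and $\tau$, which gives 1. Writing $f_\sigma=\mathsf{colex}_\sigma$, part 2 follows from
$$f_o(f_\tau^{-1}f_\sigma)f_o^{-1}=(f_of_\tau^{-1})(f_\sigma f_o^{-1}),\qquad f_o^{-1}(f_\tau f_\sigma^{-1})f_o=(f_o^{-1}f_\tau)(f_\sigma^{-1}f_o).$$
For 3, append the remaining axes to $\sigma$ and $\tau$ in the same order. For 4, note that $f_\sigma(0)=0$ and $f_\sigma(\bar\omega)=N-1-f_\sigma(\omega)$. ∎

**Notation 2.1.5.** A *register* is a list of distinct axes. Its size is the product of their sizes, and its digit is the colexicographic value of their digits. The empty register has size $1$. We use registers in place of axes when writing orderings, and we denote an axis or register and its size by the same letter. Gates are extended to larger sets of axes without comment.

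**Example 2.1.6.** Using the ordering $(a,b)$, we regard $K_{a,b}$ as a gate on two axes. When their sizes are equal, it exchanges their digits. It always fixes the values $0$ and $ab-1$ of the register $(a,b)$. It is the identity if $a=1$ or $b=1$, and otherwise it moves the value $1$.

## 2.2 Size sets

We need just one property of mixed size sets.

**Lemma 2.2.1.** *Suppose $M$ is mixed. Then $M$ is unbounded, and $\{s/t:s,t\in M\}$ is dense in $\mathbb R_{>0}$.*

*Proof.* Take $m\in M$ with $m>1$, and write it as a power of an integer $\beta$ which is not a perfect power. Some $m'\in M$ is not a power of $\beta$, so $\log m'/\log m$ is irrational by unique factorization. The numbers $m^i(m')^j$ with $i,j\in\mathbb Z$ are therefore dense in $\mathbb R_{>0}$, and each is a quotient of elements of $M$. ∎

**Remark 2.2.2.** A size set is pure exactly when any two tuples over it of equal size have a mutual refinement in the sense of [5]. In the pure case, split all entries into factors $\beta$. In the mixed case, take $s,t\in M$ with $1<s/t<2$. A mutual refinement of $(s,t)$ and $(t,s)$ would have both $s$ and $t$ as prefix products, although neither divides the other.

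## 2.3 Conjunction

**Definition 2.3.1.** Suppose $G$ is a gate on $C\sqcup T$. At a given sizing, $G$ is *controlled by $C$* if it has the form
$$(\omega,\theta)\mapsto(\omega,\gamma_\omega(\theta)),\qquad\text{with }\gamma_\omega(0)=0\text{ for all }\omega\in\Omega_C.$$
A state $\omega\in\Omega_C$ is then *active* if $\gamma_\omega\ne\mathsf{id}$.

Every gate is controlled by $C=\varnothing$. In this case the unique state of $C$ is active exactly when the gate is not the identity.

**Construction 2.3.2.** Regard $T$ as a register, and take new axes $s,t$. Let $\rho$ be the reshape from $(s,T,t)$ to $(t,T,s)$. For a permutation $\gamma$ of $[0,T)$, define a permutation $\gamma^{[s]}$ of $[0,sTt)$ by
$$\gamma^{[s]}(i+sj+sTk)=i+s\gamma(j)+sTk\qquad(i<s,\ j<T,\ k<t).$$
Define $\gamma^{[t]}$ in the same way, with $s$ and $t$ exchanged. Under $\mathsf{colex}_{(s,T,t)}$, the action of $\gamma$ on the digit of $T$ becomes $\gamma^{[s]}$, and $\rho^{-1}\gamma\rho$ becomes $\gamma^{[t]}$.

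**Lemma 2.3.3.** *From gates $G_1,\dots,G_r$ on $C\sqcup T$ one can construct a gate $G$, their conjunction, using $2(r-1)$ new axes. At any sizing where all the $G_i$ are controlled by $C$, it has the following properties.*

1. *For all sizes of the new axes, $G$ is controlled by $C$, and a state active for $G$ is active for every $G_i$.*
2. *If $\omega$ is active for every $G_i$ and $M$ is mixed, then $\omega$ is active for $G$ for some sizes of the new axes in $M$.*

*Proof.* By induction it suffices to treat $r=2$. Put $G=[G_1,\rho^{-1}G_2\rho]$. If $G_1$ and $G_2$ act over $\omega$ by $\gamma$ and $\delta$, then $G$ acts over $\omega$ by $[\gamma^{[s]},\delta^{[t]}]$. This proves 1.

For 2, let $p$ and $\ell$ be the least points moved by $\gamma$ and $\delta$, respectively. Then $p,\ell\ge1$, and $p'=\gamma(p)$ exceeds $p$. By Lemma 2.2.1, there are $s,t\in M$ with
$$\frac{\ell}{p'}<\frac st<\min\left(\frac{\ell}{p},\frac{\ell+1}{p'}\right).$$
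Thus $sp<t\ell<sp'<t(\ell+1)$. The permutation $\delta^{[t]}$ fixes $sp$ but moves $sp'=\gamma^{[s]}(sp)$. It therefore does not commute with $\gamma^{[s]}$. ∎

## 2.4 Detectable sets

**Definition 2.4.1.** A gate $G$ on $I\sqcup J$ *detects* a set $E\subseteq\mathbb Z_{>0}^I$ if

1. for $x\notin E$, we have $G_{x,y}=\mathsf{id}$ for every $y\in\mathbb Z_{>0}^J$, and
2. for $x\in E$ and every mixed $M$, we have $G_{x,y}\ne\mathsf{id}$ for some $y\in M^J$.

We then call $E$ *detectable*, and call the axes in $J$ *auxiliary*.

**Example 2.4.2.** The gate $K_{g,g'}$ detects the condition $g,g'\ge2$.

**Lemma 2.4.3.**

1. *A finite intersection of detectable sets is detectable.*
2. *Suppose $E'\subseteq\mathbb Z_{>0}^{I\sqcup I'}$ is detectable and projects into $E\subseteq\mathbb Z_{>0}^I$. Suppose also that for each $x\in E$ and each mixed $M$, some $x'\in M^{I'}$ has $(x,x')\in E'$. Then $E$ is detectable.*

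*Proof.* For 1, give the detecting gates disjoint auxiliary axes and apply Lemma 2.3.3 with $C=\varnothing$. For 2, use the gate detecting $E'$ and count the axes in $I'$ as auxiliary. ∎

# 3 Carries

Our goal in this section is to test whether a digit is exactly zero. A gate must be correct on all states and at all sizes, so we cannot prepare a digit with a known value or an axis with a known size. Instead we make a small change to an offset, and observe whether it carries through the register being tested.

## 3.1 The carry gate

**Construction 3.1.1.** Suppose $z,B$ are registers and $c,c'$ are axes, all disjoint, with respective digits $u,v,q,e$. Put
$$Y=u+zv+zBq.$$
The *carry gate* $F(z,B,c;c')$ is $\rho^{-1}K_{c,c'}\rho$, where $\rho$ is the reshape from $(z,B,c)$ to $(c,z,B)$. It applies $K_{c,c'}$ to the pair $(Y\bmod c,\ e)$ and preserves $\lfloor Y/c\rfloor$.

Write $Y',u',v',q'$ for the resulting values. Then
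$$|Y'-Y|<c\quad\text{at every sizing},\tag{1}$$
$$Y'=Y-(Y\bmod c)+e\quad\text{if the sizes }c\text{ and }c'\text{ are equal}.\tag{2}$$

**Lemma 3.1.2.** *Suppose $z\ge c$ and $q'\ne q$. Then one of the following holds.*

- *The gate carries down: $v=0$, $v'=B-1$, $u<c$ and $u'>z-c$.*
- *The gate carries up: $v=B-1$, $v'=0$, $u>z-c$ and $u'<c$.*

*Proof.* If $q'<q$, then $Y'<zBq\le Y$. By (1), both $Y-zBq$ and $zBq-Y'$ are less than $c$, and $c\le z$. This gives the first case. If $q'>q$, exchange $Y$ and $Y'$. ∎

## 3.2 Reading a digit

To observe a carry, we need a gate which depends on $q$ but never changes it.

**Construction 3.2.1.** Suppose $z'$ and $w=(w_1,w_2)$ are registers and $c,c'$ are axes, all disjoint. The *reading gate* is
$$R=F^{-1}K_{w_1,w_2}F,\qquad\text{where }F=F(z',w,c;c').$$

**Proposition 3.2.2.** *Suppose $z'\ge c$.*

1. *The gate $R$ is controlled by $\{c\}$. Write $\kappa_q$ for its action over the digit $q$ of $c$.*
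2. *If also $c'=c$, $w_1,w_2\ge2$ and $c\nmid z'w$, then $\kappa_0\ne\kappa_1$.*

*Proof.* Write $K=K_{w_1,w_2}$, and call the values $0$ and $w-1$ *extreme*. Consider a state $\omega$. If the $w$-digit of $F\omega$ is extreme, then $K$ fixes $F\omega$, so $R\omega=\omega$. Otherwise, neither $F\omega$ nor $KF\omega=FR\omega$ has an extreme $w$-digit. Applying Lemma 3.1.2 at $\omega$ and at $R\omega$ gives
$$q(\omega)=q(F\omega)=q(KF\omega)=q(R\omega).$$
Hence $R$ preserves $q$.

If all digits other than $q$ vanish, then $Y=z'wq$. By (1), the $w$-digit of $F\omega$ is extreme, so $R\omega=\omega$. This proves 1.

For 2, note that $c\ge2$ and that the residues
$$r_q=z'(1+wq)\bmod c\qquad(q=0,1)$$
are distinct. Let $\theta$ be the state $(u,v,e)=(0,1,\min(r_0,r_1))$. By (2), we have $Y'=Y-r_q+e$.

For the value of $q$ attaining the minimum, $Y'=Y$. Thus $v'=1$, which $K$ moves, and $\kappa_q\theta\ne\theta$. For the other value, $Y-z'<Y'<Y$. Thus $v'=0$, and $\kappa_q\theta=\theta$. ∎

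**Example 3.2.3.** Take $c=c'=3$, $z'=4$, $w_1=w_2=2$ and $\theta=(0,1,1)$. The three factors of $R$ act on $(Y,e)$ as follows:
$$\begin{aligned}q=0:&\quad(4,1)\mapsto(4,1)\mapsto(8,1)\mapsto(7,2),\\ q=1:&\quad(20,1)\mapsto(19,2)\mapsto(19,2)\mapsto(20,1).\end{aligned}$$
In both rows, $q=\lfloor Y/16\rfloor$ is unchanged.

**Remark 3.2.4.** Two reading gates which share only the axis $c$ commute whenever both of their registers $z'$ have size at least $c$. This equation follows from inequalities between sizes, with no divisibility assumption.

## 3.3 Boundary tests

**Definition 3.3.1.** A *boundary test* on $I$ consists of a gate $H$ on $I$, a register $B$ in $I$, and a label *low* or *high*. A state $\omega$ passes a low test if the $B$-digit of $H\omega$ is $0$. It passes a high test if that digit is $B-1$.

**Theorem 3.3.2.** *Suppose we are given $r$ boundary tests on $I$. Then the set of sizings at which some state passes all of them is detectable. A detecting gate with $9r+19$ auxiliary axes can be computed from the tests.*

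*Proof.* Write the tests as $(H_j,B_j)$ for $1\le j\le r$. The gates above need inequalities such as $z'\ge c$, which we cannot impose. We therefore build three gates, at least one of which will satisfy them.

*The construction.* Take new axes $m_1,m_2,m_3,g,g',w_1,w_2$. For each $k\in\{1,2,3\}$ we construct a gate $G_k$ as follows. With indices modulo $3$, put
$$c=m_k,\qquad z=(g,m_{k+1}),\qquad z'=(g',m_{k+2}),\qquad w=(w_1,w_2).$$
Take further axes $c',c_0,\dots,c_r$, used only for this $k$. Let $R$ be the reading gate on $z',w,c,c'$. Let $B_0$ be the empty register, and put
$$F_j=F(z,B_j,c;c_j)\qquad(0\le j\le r).$$

Let $C$ consist of $I$, the axes of $z$, and $c,c_0,\dots,c_r$. For gates $U,V$ on $C$, define
$$\mathsf{cmp}(U,V)=(U^{-1}RU)^{-1}(V^{-1}RV).$$
When $z'\ge c$, Proposition 3.2.2 shows that this gate is controlled by $C$. It acts over $\zeta\in\Omega_C$ by
$$\kappa_{q(U\zeta)}^{-1}\,\kappa_{q(V\zeta)},\tag{3}$$
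where $q$ denotes the digit of $c$.

Let $G_k$ be the conjunction of the gates $\mathsf{cmp}(U,V)$ for the following $r+1$ pairs:
$$(\mathsf{id},F_0),\qquad(\mathsf{id},F_jH_j)\ \text{ for low }j,\qquad(F_0,F_jH_jF_0)\ \text{ for high }j.\tag{4}$$
Finally, let $G$ be the conjunction, with empty control set, of $G_1,G_2,G_3$ and $K_{g,g'}$. We have used $7+3(r+2+2r)+6=9r+19$ new axes.

*First condition of Definition 2.4.1.* Suppose $G\ne\mathsf{id}$ at some sizing. Then $g,g'\ge2$, and no $G_k$ is the identity. Choose $k$ with $m_k$ minimal, so that $z\ge2c$ and $z'\ge c$. By Lemma 2.3.3 and (3), some $\zeta\in\Omega_C$ has $q(U\zeta)\ne q(V\zeta)$ for every pair in (4). Let $\omega$ be its restriction to $I$.

Since $z\ge2c$, no $z$-digit is both less than $c$ and greater than $z-c$. So the $z$-digit determines the direction of any carry in Lemma 3.1.2. Also, $H_j$ does not change the digits of $z$ and $c$, and $F_0$ does not change those of $I$.

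Suppose $F_0$ carries down at $\zeta$. Then the $z$-digit of $\zeta$ is less than $c$. For each low $j$, the gate $F_j$ must therefore carry down at $H_j\zeta$, so the $B_j$-digit of $H_j\omega$ is $0$. The $z$-digit of $F_0\zeta$ exceeds $z-c$. For each high $j$, the gate $F_j$ must therefore carry up at $H_jF_0\zeta$, so the $B_j$-digit of $H_j\omega$ is $B_j-1$. Thus $\omega$ passes every test.

If $F_0$ carries up at $\zeta$, the same argument gives these conclusions with $0$ and $B_j-1$ exchanged. By Lemma 2.1.4, the mirror state $\bar\omega$ passes every test.

*Second condition.* Suppose $\omega$ passes every test at a sizing of $I$ with total size $N$, and suppose $M$ is mixed. Give $g,g',w_1,w_2$ a common size $g\ge2$ in $M$, and put $L=g^3N$. Choose $s,t\in M$ with $1<(s/t)^2<1+1/L$, and set
$$(m_1,m_2,m_3)=(s^2,st,t^2).$$
For $i\ne k$ we have $0<|m_i/m_k-1|<1/L$. It follows that $m_k\nmid Lm_i$ and $gm_i\ge m_k$.

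Fix $k$, and give $c',c_0,\dots,c_r$ the size $c=m_k$. Then $z,z'\ge c$, and $c$ divides neither $z'w$ nor any $zB_j$. In particular, $\kappa_0\ne\kappa_1$.

Extend $\omega$ to a state $\zeta$ with $z$-digit $0$, with $q=1$, and with the following digits $e_j$ on the axes $c_j$:
$$e_0=(z\bmod c)-1,\qquad e_j=0\ \text{ for low }j,\qquad e_j=c-1\ \text{ for high }j.$$
We evaluate the carry gates using (2).

- At $\zeta$, the gate $F_0$ sends $Y=z$ to $z-1$. So $F_0\zeta$ has $q=0$ and $z$-digit $z-1$.
- For low $j$, at $H_j\zeta$ we have $Y=zB_j$. Since $c\nmid zB_j$, the gate $F_j$ decreases $Y$, and $q$ changes from $1$ to $0$.
- For high $j$, at $H_jF_0\zeta$ we have $Y=zB_j-1$. Since $Y\bmod c\ne c-1$, the gate $F_j$ increases $Y$ by a positive amount less than $c$. So $q$ changes from $0$ to $1$.

Thus $\{q(U\zeta),q(V\zeta)\}=\{0,1\}$ for every pair in (4). By (3), $\zeta$ is active for every $\mathsf{cmp}(U,V)$. Lemma 2.3.3 supplies sizes in $M$ which make $G_k\ne\mathsf{id}$.

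The choices made for different $k$ concern disjoint axes. One more application of Lemma 2.3.3 therefore makes $G\ne\mathsf{id}$. ∎

**Corollary 3.3.3.** *Suppose $A$ and $B$ are disjoint registers. Then the conditions $A\le B$ and $A=B$ on their sizes are detectable.*

*Proof.* Require the digit of $A$ to be $A-1$ and the digit of $B$ to be $0$. After the reshape from $(A,B)$ to $(B,A)$, the digit of $A$ is $\lfloor(A-1)/B\rfloor$. Require this to be $0$ as well. These three tests can be passed exactly when $A\le B$. Equality is the intersection of two inequalities. ∎

# 4 Arithmetic

We now store the unknowns of an equation in digits. The sizes must lie in a possibly sparse set $M$, but the digits can take arbitrary values.

## 4.1 Linear systems

**Proposition 4.1.1.** *Suppose we are given finitely many linear equations, not necessarily homogeneous, with coefficients in $\mathbb Z[x_i:i\in I]$. Then the set of sizings $x$ at which they have a common solution in $\mathbb N$ is detectable.*

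*Proof.* Move negative terms across each equation, and introduce unknowns for partial products and partial sums. The system becomes a list of equations
$$D_h=0,\qquad D_h=1,\qquad\mu D_h+D_i=D_j,$$
where $\mu$ is $1$ or a size variable.

Take new axes $g,g'$, subject to $g,g'\ge2$, and a new unknown $D_0$ with the equation $D_0=g-1$. Replace each equation $D_h=1$ by the equivalent equation $gD_h=D_0+D_h$, and break this up as before. Now all equations have one of the forms
$$D_h=0,\qquad D_0=g-1,\qquad\mu D_h+D_i=D_j,$$
where $\mu$ is the empty register or one axis of $I\cup\{g\}$.

*Axes and size conditions.* For each unknown $D_h$, take an axis $d_h$ whose digit represents it. Require all these axes to have the same size $d$. For each equation of the third form, take six new axes $s,s',z,n_0,n_1,n_2$, and require
$$n_0=n_1,\qquad g's'\le s,\qquad g's\mu d\le s'z.\tag{5}$$
All these size conditions are detectable, by Example 2.4.2 and Corollary 3.3.3. Write $n$ for the common size of $n_0$ and $n_1$, and write $k_1,k_2$ for the digits of $n_1,n_2$.

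*Tests.* Use low tests to require that all digits vanish, except those of the axes $d_h$ and the axes $n_1,n_2$. An equation $D_h=0$ is one more low test. To express $D_0=g-1$, reshape from $(d_0,g)$ to $(g,d_0)$, and apply a high test to $g$ and a low test to $d_0$.

For an equation of the third form, consider the following registers and their digits:
$$\begin{aligned}A_1&=(s,\mu,d_h,n_1),&Y_1&=s\mu D_h+s\mu d\,k_1,\\ A_2&=(s,d_i,\mu,n_0,n_2),&Y_2&=sD_i+s\mu dn\,k_2,\\ A_3&=(s,d_j,\mu,n_1,n_2),&Y_3&=sD_j+s\mu d\,k_1+s\mu dn\,k_2.\end{aligned}$$
After the reshape from $(A_\ell,s',z)$ to $(s',z,A_\ell)$, the digit of $z$ is $\lfloor Y_\ell/s'\rfloor\bmod z$. So three low tests express the conditions
$$Y_\ell\bmod s'z<s'\qquad(\ell=1,2,3).\tag{6}$$

Let $E'$ be the set of sizings which satisfy the size conditions and admit a state passing all the tests. It is detectable by Theorem 3.3.2 and Lemma 2.4.3(1). It remains to check the hypotheses of Lemma 2.4.3(2).

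*A passing state solves the system.* Consider an equation of the third form, and put $\Delta=\mu D_h+D_i-D_j$. Then $Y_1+Y_2-Y_3=s\Delta$. By (5) and (6), we have $s\Delta\equiv r\pmod{s'z}$ for some integer $r$ with $|r|<2s'\le s$. Since $|\Delta|\le2\mu d-1$,
$$|s\Delta-r|<2s\mu d\le s'z.$$
Hence $s\Delta=r$, and $|r|<s$ forces $\Delta=0$.

*A solution gives a passing state.* Suppose the original system is solvable at $x$, and $M$ is mixed. Choose $g=g'\ge2$ in $M$, extend the solution to the new unknowns, and choose $d\in M$ larger than every $D_h$.

For each equation of the third form, choose an irrational $\lambda>g'$, and then $z\in M$ with $z>g'\lambda\mu d$. The nonnegative multiples of an irrational number are dense in $\mathbb R/z\mathbb Z$. So there is $k_1\in\mathbb N$ with
$$\lambda(\mu D_h+\mu d\,k_1)\bmod z\in(0,\tfrac12).$$
Choose $n\in M$ with $n>k_1$. For the same reason, there is $k_2\in\mathbb N$ with
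$$\lambda(D_i+\mu dn\,k_2)\bmod z\in(0,\tfrac12).$$
Choose $n_2\in M$ with $n_2>k_2$.

With these integers fixed, the two displayed conditions and the two inequalities on $\lambda$ are open conditions. By Lemma 2.2.1, they still hold with $\lambda$ replaced by some $s/s'$, where $s,s'\in M$. Then (5) holds, and $Y_1,Y_2$ have residues less than $s'/2$ modulo $s'z$. Since $Y_3=Y_1+Y_2$, all three conditions (6) hold. ∎

## 4.2 Enumerable sets

**Proposition 4.2.1.** *Every recursively enumerable set $E\subseteq\mathbb Z_{>0}^I$ is detectable.*

*Proof.* The Davis–Putnam–Robinson–Matiyasevich theorem [8] provides an integer polynomial $f$ such that $x\in E$ if and only if $f(x,D)=0$ for some tuple $D$ over $\mathbb N$. Introducing more unknowns, we rewrite this as a system of linear equations and product equations $UV=W$.

For each product equation take new axes $a,b,t$, and replace the equation by
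$$\begin{gathered}U,V,W<b,\qquad b^2<a,\\ t-a\equiv(a-1)V,\qquad(t-a)U\equiv(a-1)W\pmod{(a-1)^2}.\end{gathered}\tag{7}$$
With further unknowns in $\mathbb N$, these conditions become linear equations whose coefficients are polynomials in the sizes. So Proposition 4.1.1 applies to the resulting system.

Suppose (7) holds. The congruences give $UV\equiv W\pmod{a-1}$. Both $UV$ and $W$ are less than $b^2\le a-1$, so $UV=W$.

Conversely, suppose $UV=W$ and $M$ is mixed. Choose $b,a\in M$ satisfying the inequalities, and put $t=a^{V+1}\in M$. By the binomial theorem,
$$t\equiv1+(V+1)(a-1)\pmod{(a-1)^2},$$
which gives both congruences. Lemma 2.4.3(2) completes the proof. ∎

Next we turn a failure to be the identity into a failure to be a layout function.

**Lemma 4.2.2.** *From a chain $P$ one can construct a chain $P^\sharp$, with two new axes $s,t$, which has the following properties.*

1. *If $P_x=\mathsf{id}$, then $P^\sharp_{x,s,t}=\mathsf{id}$ for all $s,t$.*
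2. *If $P_x\ne\mathsf{id}$ and $M$ is mixed, then $P^\sharp_{x,s,t}$ is not a layout function for some $s,t\in M$.*

*Proof.* Write $\pi=P_x$. By Construction 2.3.2 and Lemma 2.1.4, there is a chain $P^\sharp$ whose value is $\Psi=\pi^{[s]}\pi^{[t]}$. Part 1 follows.

For 2, let $p\ge1$ be the least point moved by $\pi$. Choose $s,t\in M$ with $1<t/s<(p+1)/p$, which forces $s\ge2$. Then
$$2\le sp<tp<s(p+1)\le2sp.$$
Since $\pi^{[t]}$ fixes every point below $tp$, the least point moved by $\Psi$ is $sp$.

Suppose $\Psi$ is the layout function of a coalesced layout $(s_1,\dots):(d_1,\dots)$. Then $d_1=\Psi(1)=1$. As $\Psi\ne\mathsf{id}$, there is a second mode, and $\Psi(s_1)=d_2\ne s_1$. So $s_1$ is the least moved point, and $s_1=sp$.

Since $s_1\nmid tp$, we have $\Psi(tp)=\Psi(tp-1)+1$. But $tp-1$ and $tp$ both lie in $[sp,s(p+1))$, where $\pi^{[s]}$ is a translation. Hence
$$\pi^{[s]}\pi^{[t]}(tp)=\pi^{[s]}(tp-1)+1=\pi^{[s]}(tp).$$
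This says that $\pi^{[t]}$ fixes $tp$, contradicting $\pi(p)\ne p$. ∎

**Theorem 4.2.3.** *Suppose $E\subseteq\mathbb Z_{>0}^I$ is recursively enumerable. Then there is a chain on some $I\sqcup J$ with the following properties. For $x\notin E$, it is the identity at all sizes of $J$. For $x\in E$ and $M$ mixed, it fails to be a layout function at some sizes of $J$ in $M$.*

*Proof.* Convert the gate of Proposition 4.2.1 into a chain, and apply Lemma 4.2.2. ∎

**Remark 4.2.4.** For any chain $P$, the set of $x$ such that $P_{x,y}\ne\mathsf{id}$ for some $y$ is recursively enumerable. So the theorem characterizes the sets which arise in this way.

## 4.3 A fixed number of axes

To keep the number of axes fixed, we encode the input in the number of times one transpose is repeated.

**Theorem 4.3.1.** *There is a constant $n_0$ such that, for each $n\ge n_0$, there is a computable sequence of chains $P^{(1)},P^{(2)},\dots$ on $n$ axes with the following properties.*

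1. *If the $j$th Turing machine does not halt on empty input, then $P^{(j)}$ is the identity at every sizing.*
2. *If it halts and $M$ is mixed, then $P^{(j)}$ fails to be a layout function at some sizing in $M^n$.*

*Proof.* Let $p_j$ be the $j$th prime. By Proposition 4.2.1, we may fix a gate detecting the following set of sizings of two axes $a,b$:
$$E=\{(a,a^{p_i-1}):a\ge2\text{ and the }i\text{th machine halts}\}.$$

Let $E_j$ be the set of sizings at which some state $\omega$ passes three tests: its $a$-digit is $a-1$, its $b$-digit is $0$, and the $a$-digit of $K_{a,b}^{\,p_j}\omega$ is $a-1$. By Theorem 3.3.2, we can compute a gate detecting $E_j$ whose number of axes does not depend on $j$.

Suppose $a\ge2$ and $b=a^{p_i-1}$. Then $K_{a,b}$ cyclically shifts the $p_i$ base-$a$ digits of an offset by one place. The first two tests select the offset $a-1$, which has a single nonzero base-$a$ digit. The third test is passed exactly when this digit returns to its place. This happens when $p_i\mid p_j$, that is, when $i=j$.

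So $E\cap E_j$ is empty if the $j$th machine does not halt. If it halts, $E\cap E_j$ meets $M^2$ for every mixed $M$. Take the conjunction of the two detecting gates, convert it into a chain, and apply Lemma 4.2.2. The resulting number of axes is a constant $n_0$. For $n>n_0$, add unused axes before the last step. ∎

**Corollary 4.3.2.** *Suppose $M$ is mixed and $n\ge n_0$. Then neither of the following sets of chains on $n$ axes is recursively enumerable:*

1. *the chains which are the identity at every sizing in $M^n$;*
2. *the chains which are a layout function at every sizing in $M^n$.*

*In particular, both sets are undecidable, and no calculus derives exactly the equations between such chains which are valid over $M$.*

*Proof.* The identity is a layout function. So $P^{(j)}$ belongs to either set exactly when the $j$th machine does not halt, and the set of such $j$ is not recursively enumerable. A calculus as described would enumerate the first set. ∎

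**Remark 4.3.3.** The result does not come from coincidences among small sizes, since removing all elements below a given bound from a mixed size set leaves a mixed size set. Moreover, no computable function of $j$ bounds the smallest sizing at which $P^{(j)}$ differs from the identity, when there is one. Otherwise, testing all sizings up to that bound would decide the halting problem.

**Remark 4.3.4.** Any two orderings are joined by adjacent transpositions. So the permutation matrix of a chain is a product of matrices $\mathbf 1_a\otimes K_{b,c}\otimes\mathbf 1_d$, where $a,b,c,d$ are products of size variables. The identities among these Kronecker products which hold in all dimensions therefore have no recursively enumerable axiomatization.

# 5 Powers of one integer

When all dynamic sizes are powers of $\beta$, a reshape between dynamic axes merely moves base-$\beta$ digits. All carries pass through static axes, and they can be tracked by finite automata.

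Recall that Presburger arithmetic is the first-order theory of $(\mathbb N,+,<)$. It is decidable [12], and it defines every ultimately periodic subset of $\mathbb N$.

**Theorem 5.1.** *Suppose $P$ is a chain on $I$, $\beta\ge2$, and $c\in\mathbb Z_{>0}^I$. From these data one can compute a Presburger formula defining the set of $e\in\mathbb N^I$ for which $P$ is the identity at the sizing $x_i=c_i\beta^{e_i}$.*

*Proof.* Replace each axis by a register of two axes. We may then assume that every axis is either static or has size $\beta^{e_i}$. We represent the digit of a dynamic axis by a *row* of $e_i$ *cells*, holding its base-$\beta$ digits with the least significant first.

*Elementary steps.* Convert $P$ into a gate, and factor it into reshapes between orderings which differ by one adjacent transposition. Such a step changes only the digits $u,v$ of two axes $a,b$, according to the equation
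$$u+av=v'+bu'.$$
There are three kinds of step.

1. If both axes are static, the step permutes a fixed finite set.
2. If both are dynamic, the step concatenates row $a$ and row $b$. It gives the first $e_b$ cells to $b$ and the rest to $a$. Cells move, but their contents do not change.
3. If $a$ is static and $b$ is dynamic, the equation holds exactly when there are carries $r_0=u,r_1,\dots,r_{e_b}=u'$ in $[0,a)$ with
$$r_k+av_k=v'_k+\beta r_{k+1}\qquad(0\le k<e_b).\tag{8}$$
Here $v_k$ and $v'_k$ are the old and new contents of the $k$th cell. If $a$ is dynamic and $b$ is static, the step is the inverse of such a step, so it has the same description with old and new values exchanged. We call either step a *sweep*. It moves no cells.

The gate differs from the identity exactly when, on some input, it changes a static digit or changes the content at some position $p<e_i$ of some row $i$. We construct a formula for the second event, for a fixed $i$, treating $p$ as an additional parameter. The first event is handled in the same way, without $p$.

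*Segments.* Call the cells at position $p$ of row $i$ in the initial and final states *marked*. We partition the parameters $(e,p)$ by linear conditions into finitely many parts. On each part, we divide the cells into finitely many *segments* so that:

- each segment has length given by an affine function of $(e,p)$ with integer coefficients;
- each row, at each time, is a fixed concatenation of segments;
- each marked cell is a segment by itself.

To construct this partition, start with the initial rows as segments. Each step of the second kind requires one cut, and each marked cell requires two. For each cut, branch on the segment in which it falls, and split that segment at all times. The branching conditions are linear, and the new lengths are affine. At the end, branch on which segments are empty and discard them.

*Finite data.* Fix one part. Guess every static digit at every time, and the carry of each sweep at each segment boundary of its row. Also guess two different values: the initial content of the first marked cell and the final content of the second.

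There are finitely many guesses. Keep those in which static digits obey the steps of the first kind, agree with the end carries of sweeps, and are unchanged by steps which do not involve them.

Once the boundary carries are fixed, the equations (8) for different segments share no unknowns. So a guess comes from an actual input exactly when each segment separately admits contents and internal carries satisfying (8), with the guessed values at marked cells.

Suppose a segment takes part in $m$ sweeps. Form a finite directed graph whose vertices are the $m$-tuples of carries. Draw an edge from $r$ to $r^+$ if some sequence of successive contents of one cell satisfies all $m$ instances of (8), with carries $r$ on its lower side and $r^+$ on its upper side. For a marked cell, require in addition the guessed content or contents.

The segment can be filled exactly when the two guessed boundary tuples are joined by a walk whose length is that of the segment. The lengths of such walks form a computable ultimately periodic set, because the Boolean powers of the adjacency matrix eventually repeat. Each guess therefore gives a Presburger condition on $(e,p)$.

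Take the disjunction over all guesses and parts, and quantify existentially over $p<e_i$. Then take the disjunction over all rows and static digits. The negation of the result is the required formula. ∎

**Theorem 5.2.** *The equality problem over a size set $M$ is decidable if and only if $M$ is pure.*

*Proof.* If $M$ is mixed, the problem is undecidable by Corollary 4.3.2.

Suppose $M=\{\beta^e:e\in S\}$. The set $S$ is closed under addition. So it is either $\{0\}$, or it consists of all but finitely many of the nonnegative multiples of its greatest common divisor. In either case it is Presburger definable.

Given chains $P$ and $Q$, apply Theorem 5.1 to $Q^{-1}P$. For static axes, let $c_i$ be the given size and set $e_i=0$. For dynamic axes, let $c_i=1$ and quantify universally over $e_i\in S$. The resulting Presburger sentence is true exactly when $P$ and $Q$ agree at all the required sizes. ∎
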